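\documentclass[11pt,journal,a4paper,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{The Compound Information Bottleneck with Uniform Marginals on Eight or More Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the compound information bottleneck, a representation $\Z$ of $\Y$ with $I(\Y;\Z)\le C_2$ is chosen to maximize $I(\X;\Z)$ against the worst source with given marginals and $I(\X;\Y)\ge C_1$. For uniform marginals on $n$ letters, Dikshtein, Weinberger and Shamai found the value under three restrictions: a modulo additive source, a modulo additive representation, and low signal-to-noise ratio (SNR). We remove all three for $n\ge 8$. The value is $C_1C_2/\log n$, except when $C_1$ lies in one of two explicit end segments, of lengths about $1/n^2$ and $2(\log n)/n^2$. There it is given by a one-dimensional maximization. A worst source is a rank-one perturbation of the independent source on the lower segment, and a noiseless source with one binary symmetric block on the upper segment. For every $n\ge2$, we show that the validity of the product formula is decided by counting zeros in doubly stochastic matrices. We also solve the modulo additive problem for every $n\ge2$ and every SNR. For $3\le n\le7$ the three-range formula is false, and we solve the unrestricted problem only in part.
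\end{abstract}

\section{Introduction and Problem Formulation}

The information bottleneck (IB) \cite{Tishby1999,Witsenhausen1975} seeks a rate-limited representation $\Z$ of an observation $\Y$ that is as informative as possible about a hidden variable $\X$. Its solution depends on the joint law of $(\X,\Y)$, which the designer may not have. A relay, for example, may know the statistics of its input and a guarantee on the quality of the link, but not the channel itself. Dikshtein, Weinberger and Shamai \cite{DWS} modeled this situation by the \emph{compound information bottleneck} (COMIB), in which the representation is fixed first and an adversary then selects the source from a given class.

This paper treats their privacy funnel (PF) class, with $\X$ and $\Y$ both uniform on $[n]=\{1,\dots,n\}$. A source is then a doubly stochastic matrix $P$, where $P_{xy}=\Pr(\Y=y|\X=x)$. Let $\mathcal S_n$ be the set of these matrices, and write $I(P)$ for $I(\X;\Y)$. The problem is to find
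\begin{equation}\label{eq:problem}
R_n(C_1,C_2)\triangleq\sup_{\mathsf P_{\Z|\Y}\colon I(\Y;\Z)\le C_2}\ \min_{P\in\mathcal S_n\colon I(P)\ge C_1} I(\X;\Z),
\end{equation}
where $\X\to\Y\to\Z$ is a Markov chain and $\Z$ has any finite alphabet. We assume $0<C_1,C_2<\log n$ throughout, since the boundary cases are trivial.

The case $n=2$ is solved in \cite[Prop.~1]{DWS}. For general $n$, the main theorem of that paper \cite[Thm.~4]{DWS} imposes three restrictions:
\begin{itemize}
\item[(R1)] the source is modulo additive, $\Y=\X\oplus\mathsf W$;
\item[(R2)] the representation is modulo additive, $\Z=\Y\oplus\mathsf V$;
\item[(R3)] the SNR is low, $C_1\le\log\frac n{n-1}$.
\end{itemize}
Put $\eta_i=\log n-C_i$. Under (R1) and (R2) the compound rate is $\log n-R^{\rm mod}(\eta_1,\eta_2)$, where
\begin{equation}\label{eq:mod}
R^{\rm mod}(\eta_1,\eta_2)\triangleq\min_{\bv v\colon H(\bv v)\ge\eta_2}\ \max_{\bv w\colon H(\bv w)\le\eta_1}H(\bv w*\bv v)
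\end{equation}
and $*$ is cyclic convolution. Under (R3), a Hamming $\bv v$ and a negative Hamming $\bv w$ form a saddle point of \eqref{eq:mod}. Beyond (R3), \cite{DWS} gives bounds and a high-SNR expansion. Without (R1) and (R2), it gives an alternating algorithm that looks for local optima.

Our main result, Theorem~\ref{thm:main}, evaluates \eqref{eq:problem} for all $n\ge8$ with none of the three restrictions. The starting point is simple. If $\Z$ equals $\Y$ with probability $C_2/\log n$ and is erased otherwise, then $I(\X;\Z)\ge C_1C_2/\log n$ for every admissible source. The adversary could enforce this value by making $\X$ an erased copy of $\Y$, as in the binary result \cite[Prop.~2]{DWS}. But that takes $n+1$ letters, and the prescribed marginal of $\X$ rules it out. Theorem~\ref{thm:zeros} shows that a doubly stochastic matrix can substitute for the erasure source exactly when it has enough zeros. For $n\ge8$ we construct such matrices for all $C_1$ outside two short end segments, and we identify a worst source on each segment. Finally, Theorem~\ref{thm:mod} evaluates \eqref{eq:mod} for all $n\ge2$ without (R3).

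\subsection{Related work}

The PF problem was introduced in \cite{Makhdoumi2014}. For binary symmetric sources, the extremal roles of symmetric and erasure channels go back to Mrs.\ Gerber's lemma \cite{Wyner1973} and to information combining \cite{Sutskover2005}.

Witsenhausen \cite[Lemma~7]{Witsenhausen1974} proved that a Hamming input minimizes the output entropy of a Hamming channel at a given input entropy. He varied three masses at a time, and \cite[Lemma~2]{DWS} used the same variation to find the maximizer. Our auxiliary Lemma~\ref{lem:three} follows this method, with a randomly permuted vector in place of the Hamming channel. Hamming distributions are also extremal in the nonlinear log-Sobolev inequalities of Gu and Polyanskiy \cite{Gu2020}.

Dikshtein and Shamai \cite{Dikshtein2021} studied the IB and PF problems for a known symmetric source, with no constraint on the marginal of the output. Benger, Asoodeh and Chen \cite{Benger2023} solved the IB problem for a known Hamming source by time sharing between a Hamming channel and an erasure. We use representations of the same form, and the second half of the proof of Proposition~\ref{prop:reduction} extends their convex--concave analysis.

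The closest precursor of our product formula is due to Bristiel and Caputo \cite[Thm.~1.1]{Bristiel2021}. They showed that point masses attain the entropy contraction coefficient of the channel that outputs a random $k$-subset containing its input. Averaged over relabelings, their result gives the product formula at the isolated points $C_1=\log(n/k)$. Averaging over relabelings is a standard device, and the sign-change comparison of measures in Section~\ref{sec:low} is classical \cite{Karlin1963}.

\subsection{Notations and Preliminaries}

Logarithms are natural, $\bar a=1-a$, and
\[
L\triangleq\log n,\qquad N\triangleq n(n-1),\qquad \eps\triangleq\frac1{n-1},\qquad \Phi(\xi)\triangleq\xi\log\xi-\xi+1 .
\]
The binary entropy is $h_b$, its inverse with values in $[0,1/2]$ is $h_b^{-1}$, and for scalars $a*b=a\bar b+\bar ab$. The uniform probability mass function (PMF) on $[n]$ is $\bv u$, and $D(\bv p)\triangleq L-H(\bv p)=\frac1n\sum_i\Phi(np_i)$.

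The \emph{Hamming} PMF is $\bv h_\alpha=\alpha(1,0,\dots,0)+\bar\alpha\bv u$, for $\alpha\in[0,1]$. The \emph{negative Hamming} PMF $\bv q_\eta$ is the unique PMF with entropy $\eta$ of the form $(a,\dots,a,b,0,\dots,0)$, where $0\le b<a$ and the entries after the $a$'s may be absent.

Let $J\in\mathcal S_n$ have all entries $1/n$, and let $\nu(P)$ be the number of zero entries of $P$. The function $I(P)=n^{-2}\sum_{x,y}\Phi(nP_{xy})$ is strictly convex and vanishes at $J$. The Hamming channel has matrix $\alpha\Id+\bar\alpha J$. If $\Z$ is its output, then $I(\X;\Z)$ and $I(\Y;\Z)$ are, respectively,
\begin{align}
B_P(\alpha)&\triangleq I(\alpha P+\bar\alpha J)=\frac1{n^2}\sum_{x,y}\Phi\big(1+\alpha(nP_{xy}-1)\big),\\
A(\alpha)&\triangleq B_{\Id}(\alpha)=D(\bv h_\alpha).
\end{align}
We have $B_P(0)=B_P'(0)=0$ and $B_P(1)=I(P)$, and $B_P$ is strictly increasing unless $P=J$. Define $\alpha_*\in(0,1)$ by $A(\alpha_*)=C_2$.

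For $\alpha\in[\alpha_*,1]$, the \emph{erased Hamming channel} applies the Hamming channel with probability $C_2/A(\alpha)$ and outputs an erasure symbol otherwise. It has $I(\Y;\Z)=C_2$ and $I(\X;\Z)=C_2B_P(\alpha)/A(\alpha)$. For $\alpha=1$ it is the erasure channel. The best value within this family for a known source is
\begin{equation}\label{eq:EP}
E_P(C_2)\triangleq C_2\max_{\alpha_*\le\alpha\le1}\frac{B_P(\alpha)}{A(\alpha)} .
\end{equation}

\begin{remark}\label{rem:equality}
If $I(P)>C_1$, some $P'=\beta P+\bar\beta J$ has $I(P')=C_1$, and $B_{P'}(\alpha)=B_P(\alpha\beta)\le B_P(\alpha)$. Moreover, $P'$ is circulant if $P$ is. Against an erased Hamming channel it therefore suffices to consider sources with $I(P)=C_1$.
\end{remark}

The proofs use two classical results. Birkhoff's theorem \cite{Birkhoff1946} states that each $P\in\mathcal S_n$ is a convex combination of permutation matrices. Mrs.\ Gerber's lemma \cite{Wyner1973} states that, for $\beta\in[0,1/2]$, the map $\eta\mapsto h_b(\beta*h_b^{-1}(\eta))$ is convex and nondecreasing on $[0,\log2]$.

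\section{Overview of the Results}

\subsection{General Sources with PF Constraint}

Two families of sources appear in the solution. Let $\bv g_i$ be the vector with entry $1$ in position $i$ and $-\eps$ elsewhere, so that its entries sum to zero. The \emph{rank-one source} is
\[
P_t^-\triangleq J-\frac tn\,\bv g_1\bv g_1^T,\qquad 0\le t\le1 .
\]
It satisfies $I(P_t^-)=\varphi(t)$ and $B_{P_t^-}(\alpha)=\varphi(\alpha t)$, where
\[
\varphi(t)\triangleq\frac{\Phi(1-t)+2(n-1)\Phi(1+\eps t)+(n-1)^2\Phi(1-\eps^2t)}{n^2}
\]
is strictly increasing. The \emph{block source} is
\[
P_\delta^+\triangleq\begin{pmatrix}\bar\delta&\delta\\ \delta&\bar\delta\end{pmatrix}\oplus\Id_{n-2},\qquad 0\le\delta\le\tfrac12 ,
\]
and it satisfies $I(P_\delta^+)=L-\frac2nh_b(\delta)$. Neither family is modulo additive when $n\ge3$ and $t,\delta>0$. Define the thresholds
\[
c_n\triangleq\varphi(1)=\frac2n\log\frac n{n-1}+\frac{n-2}n\log\frac{n(n-2)}{(n-1)^2},\qquad d_n\triangleq\Big(1-\frac2N\Big)L .
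\]
As $n\to\infty$, $c_n\sim n^{-2}$ and $L-d_n\sim2n^{-2}\log n$.

\begin{theorem}\label{thm:main}
Let $n\ge8$ and $0<C_1,C_2<\log n$. Then
\begin{equation}\label{eq:main}
R_n(C_1,C_2)=\begin{cases}
E_{P_t^-}(C_2), & C_1<c_n,\quad\text{where }\varphi(t)=C_1,\\[3pt]
\dfrac{C_1C_2}{\log n}, & c_n\le C_1\le d_n,\\[7pt]
E_{P_\delta^+}(C_2), & C_1>d_n,\quad\text{where }h_b(\delta)=\frac n2(\log n-C_1).
\end{cases}
\end{equation}
The supremum in \eqref{eq:problem} is attained by an erased Hamming channel, and in the middle range by the erasure channel. In the two outer ranges the value is strictly larger than $C_1C_2/\log n$. The third formula holds for every $n\ge2$ whenever $C_1\ge\log n-\frac2n\log2$.
\end{theorem}

The proof occupies Sections~\ref{sec:middle}--\ref{sec:high}.

\subsection{Optimality of the Erasure Representation}

The middle range of Theorem~\ref{thm:main} comes from a criterion that holds for all alphabet sizes and does not involve $C_2$.

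\begin{theorem}\label{thm:zeros}
Let $n\ge2$ and $0<C_1,C_2<\log n$. Then $R_n(C_1,C_2)\ge C_1C_2/\log n$. Equality holds if and only if some $P\in\mathcal S_n$ satisfies
\begin{equation}\label{eq:criterion}
I(P)\le C_1\le\frac{\nu(P)}{n(n-1)}\log n .
\end{equation}
\end{theorem}

Section~\ref{sec:zeros} contains the proof. The criterion also explains the number eight. When $C_1$ passes $L/N$, a second zero is required. Two zeros cost about $2/N$ nats of mutual information, so they are affordable at that point only if $\log n$ exceeds approximately $2$.

\begin{proposition}\label{prop:sharp}
For each $3\le n\le7$ there is a nonempty open subinterval of $(c_n,d_n)$ on which $R_n(C_1,C_2)>C_1C_2/\log n$ for all $0<C_2<\log n$.
\end{proposition}

This is proved in the Appendix.

\subsection{Modulo Additive Channels with PF Constraint}

Let $Q$ be the circulant source with noise PMF $\bv q_{\eta_1}$.

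\begin{theorem}\label{thm:mod}
Let $n\ge2$ and $0<\eta_1,\eta_2<\log n$, and put $C_i=\log n-\eta_i$.
\begin{itemize}
\item[(a)] We have
\[
R^{\rm mod}(\eta_1,\eta_2)=H\big(\alpha_*\bv q_{\eta_1}+\bar\alpha_*\bv u\big).
\]
The minimizers in \eqref{eq:mod} are exactly the cyclic shifts of $\bv h_{\alpha_*}$.
\item[(b)] If only (R1) is imposed in \eqref{eq:problem}, the value is $E_Q(C_2)$.
\end{itemize}
\end{theorem}

See Section~\ref{sec:mod} for the proof. For $\eta_1\ge\log(n-1)$, part (a) gives the value in \cite[Thm.~4]{DWS}. For smaller $\eta_1$, it shows that the upper bound of \cite[Thm.~5]{DWS} is exact.

\begin{remark}
The example in \cite[Remark~3]{DWS} shows that a Hamming PMF need not be a best response to one fixed negative Hamming PMF. This does not conflict with part (a), because in \eqref{eq:mod} the adversary may rearrange its masses after seeing $\bv v$.
\end{remark}

\begin{remark}
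Restriction (R1) changes the value even at low SNR. If $n\ge8$ and $c_n\le C_1<\log\frac n{n-1}$, then $Q$ has no zero entries. Lemma~\ref{lem:zeros}(b) below, applied to $\{Q\}$, gives $E_Q(C_2)>C_1C_2/L=R_n(C_1,C_2)$.
\end{remark}

\section{A Numerical Example}

Take $n=8$, and measure information in nats. The range (R3) is $C_1\le0.1335$, out of a total of $L\approx2.0794$. The product formula holds from $c_8\approx0.0179$ to $d_8\approx2.0052$.

Now let $C_1=\log2$ and $C_2=A(1/2)\approx0.5428$. By Theorem~\ref{thm:mod}, the compound rate under (R1) and (R2) is $\log2-h_b(1/4)\approx0.1308$. By Theorem~\ref{thm:main}, the unrestricted rate is $C_2/3\approx0.1809$. The erasure representation thus gains about $38\%$, although it faces a larger class of sources.

\section{Proofs}

\subsection{Averaging over Relabelings}

For PMFs $\bv v,\bv w$ on $[n]$ and a uniformly random permutation $\pi$, set
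\[
M(\bv v,\bv w)\triangleq\E\,\Phi\Big(n\sum_iv_iw_{\pi(i)}\Big).
\]
This function is symmetric in its two arguments and invariant under rearranging either one. Also,
\begin{equation}\label{eq:Mh}
M(\bv h_\alpha,\bv w)=D(\alpha\bv w+\bar\alpha\bv u).
\end{equation}

\begin{lemma}\label{lem:three}
If $H(\bv v)=H(\bv h_\alpha)=\eta$, then
\[
M(\bv q_\eta,\bv w)\le M(\bv v,\bv w)\le M(\bv h_\alpha,\bv w).
\]
If $\bv w$ is neither uniform nor a point mass, equality on the right requires $\bv v$ to be a rearrangement of $\bv h_\alpha$.
\end{lemma}

\begin{IEEEproof}
For $n=2$ the entropy determines $\bv v$ up to order. If $\bv w$ is uniform then $M=0$, and if it is a point mass then $M=D(\bv v)$. We exclude these cases.

Put $W_i=nw_{\pi(i)}$ and $S=\sum_iv_iW_i$. Suppose that $v_1>v_2>v_3>0$. For $i\le3$, let $G_i=\partial M/\partial v_i=\E[W_i\log S]$, where terms with $W_i=0$ are zero, and let $\theta_i=\log(v_1/v_i)$. We first show that
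\begin{equation}\label{eq:slopes}
\frac{G_1-G_2}{\theta_2}>\frac{G_1-G_3}{\theta_3}.
\end{equation}
Write $(a,b,c)=(W_1,W_2,W_3)$ and $s_j=(v_jc+\sum_{i>3}v_iW_i)/v_1$, and define
\[
\ell(\theta,s)=\log\frac{a+be^{-\theta}+s}{b+ae^{-\theta}+s}.
\]
Pair each permutation with the one that exchanges $W_1$ and $W_2$. This gives the first identity below. The second follows in the same way, after exchanging the names of $W_2$ and $W_3$:
\[
G_1-G_2=\E\big[(a-b)_+\,\ell(\theta_2,s_3)\big],\qquad G_1-G_3=\E\big[(a-b)_+\,\ell(\theta_3,s_2)\big].
\]
Fix $a>b$. For $\theta>0$, $\ell$ is strictly decreasing in $s\ge0$. Moreover, $\ell(0,s)=0$ and
\[
\partial_\theta^2\ell=-(\xi-\zeta)(1-\xi-\zeta),\qquad \xi=\frac{ae^{-\theta}}{b+ae^{-\theta}+s},\quad\zeta=\frac{be^{-\theta}}{a+be^{-\theta}+s}.
\]
For $\theta\ge0$ we have $\xi\ge\zeta$. Both quantities are nonincreasing in $\theta$, so $\xi+\zeta\le(a+b)/(a+b+s)\le1$. Thus $\ell$ is concave in $\theta\ge0$. Since $s_3\le s_2$ and $\theta_2<\theta_3$,
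\[
\frac{\ell(\theta_2,s_3)}{\theta_2}\ge\frac{\ell(\theta_2,s_2)}{\theta_2}\ge\frac{\ell(\theta_3,s_2)}{\theta_3}.
\]
The first inequality is strict when $c>0$. The event $\{a>b,\ c>0\}$ has positive probability by our assumption on $\bv w$, which proves \eqref{eq:slopes}.

Now vary $(v_1,v_2,v_3)$ with their sum and $H(\bv v)$ held fixed. By the implicit function theorem, $v_3$ is a local parameter as long as $v_1>v_2>v_3>0$, and $dv_2/dv_3=-\theta_3/\theta_2$. Hence
\begin{equation}\label{eq:arc}
\frac{dM}{dv_3}=\theta_3\Big(\frac{G_1-G_2}{\theta_2}-\frac{G_1-G_3}{\theta_3}\Big)>0 .
\end{equation}

Suppose that $v_1\ge v_2>v_3\ge0$. Move a small mass from the second coordinate to the third, which raises the entropy. Restore the entropy by moving mass from the second coordinate to the first. This gives a continuous arc that starts at $\bv v$ and then consists of strictly ordered positive triples, with $v_3$ increasing. By \eqref{eq:arc}, $M$ increases along it. So a maximizer of $M$ on the compact set $\{H=\eta\}$ contains no such triple in any three coordinates. It is therefore a rearrangement of $\bv h_\alpha$.

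If $v_1>v_2\ge v_3>0$, the two opposite transfers give an arc along which $v_3$ and $M$ decrease. So a minimizer has at most one positive entry below its maximum. It is therefore a rearrangement of $\bv q_\eta$.
\end{IEEEproof}

\begin{proposition}\label{prop:reduction}
Let $P\in\mathcal S_n$, and fix a representation with $I(\Y;\Z)\le C_2$. Some column permutation of $P$ gives $I(\X;\Z)\le E_P(C_2)$. If $P$ is circulant, so does some circulant source obtained by rearranging its noise PMF.
\end{proposition}

\begin{IEEEproof}
Let $\bv p^x$ be the rows of $P$, and let $\bv v^z$ be the law of $\Y$ given $\Z=z$, which does not depend on the source. Then
\[
I(\X;\Z)=\sum_z\mathsf P_\Z(z)\,\frac1n\sum_x\Phi\big(n\langle\bv v^z,\bv p^x\rangle\big).
\]
Permute the columns of $P$ uniformly at random, or, in the circulant case, rearrange the noise PMF uniformly at random. Either way, row $x$ becomes a uniformly random rearrangement of $\bv p^x$. Define $\alpha_z$ by $A(\alpha_z)=D(\bv v^z)$. By Lemma~\ref{lem:three} and \eqref{eq:Mh}, the average of $I(\X;\Z)$ is at most $\sum_z\mathsf P_\Z(z)B_P(\alpha_z)$. Also $\sum_z\mathsf P_\Z(z)A(\alpha_z)=I(\Y;\Z)\le C_2$.

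Consider the convex hull of the curve $\{(A(\alpha),B_P(\alpha))\colon0\le\alpha\le1\}$. Both coordinates are largest at $\alpha=1$, so it suffices to show that the highest point of the hull with abscissa $C_2$ has height at most $E_P(C_2)$. As $0<C_2<L$, there is a supporting line of finite slope $\lambda$ at this point. The point is a mixture of points of the curve at which $F=B_P-\lambda A$ is maximal. If $F\equiv0$, its height is $\lambda C_2=E_P(C_2)$. Assume that $F\not\equiv0$.

Write $f=nP\in[0,n]^{n\times n}$, $U=1-\alpha$ and $V=1+(n-1)\alpha$. Then
\begin{equation}\label{eq:second}
B_P''=\frac1{n^2}\sum_{x,y}\frac{(f_{xy}-1)^2}{1+\alpha(f_{xy}-1)},\qquad A''=\frac{(n-1)^2}{nV}+\frac{n-1}{nU}=\frac{n-1}{UV}.
\end{equation}
We have $1+\alpha(f_{xy}-1)=(1-P_{xy})U+P_{xy}V$. So $B_P''/A''$ is a nonnegative combination of weighted harmonic means of the affine functions $U$ and $V$, and is concave on $[0,1)$. Consequently $\{F''>0\}$ is an interval, with endpoints $a\le b$; take $a=b=1$ if it is empty.

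The zeros of $F''$ are isolated, because $F''$ is analytic on $[0,1)$ and $F(0)=F'(0)=0$. Thus $F$ is strictly decreasing on $[0,a]$, strictly convex on $[a,b]$ and strictly concave on $[b,1]$. It follows that $F$ has at most one positive maximizer $\alpha$. The mixture is then supported on $\{0,\alpha\}$ and puts weight $C_2/A(\alpha)\le1$ on $\alpha$. Hence $\alpha\ge\alpha_*$, and the height is $C_2B_P(\alpha)/A(\alpha)\le E_P(C_2)$.
\end{IEEEproof}

Proposition~\ref{prop:reduction} gives
\begin{equation}\label{eq:upper}
R_n(C_1,C_2)\le E_P(C_2)\qquad\text{whenever }I(P)\ge C_1 .
\end{equation}
Equality holds if $P$ minimizes $B_P(\alpha)$ among all admissible sources for every $\alpha$. Indeed, the erased Hamming channel that attains \eqref{eq:EP} then guarantees $E_P(C_2)$.

\subsection{Proof of Theorem~\ref{thm:mod}}\label{sec:mod}

By Remark~\ref{rem:equality}, \eqref{eq:Mh} and the left inequality in Lemma~\ref{lem:three}, every admissible circulant source $P$ has $B_P(\alpha)\ge B_Q(\alpha)$ for all $\alpha$. Together with the circulant case of Proposition~\ref{prop:reduction}, this proves (b). It also shows that the inner maximum in \eqref{eq:mod} at $\bv v=\bv h_{\alpha_*}$ equals $L-B_Q(\alpha_*)$, which is the value claimed in (a).

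Conversely, let $H(\bv v)=H(\bv h_\alpha)\ge\eta_2$, so that $\alpha\le\alpha_*$. For a uniformly random rearrangement $\bv w$ of $\bv q_{\eta_1}$,
\[
\E\,D(\bv w*\bv v)=M(\bv v,\bv q_{\eta_1})\le M(\bv h_\alpha,\bv q_{\eta_1})=B_Q(\alpha)\le B_Q(\alpha_*).
\]
Hence some admissible $\bv w$ has $H(\bv w*\bv v)\ge L-B_Q(\alpha_*)$. If $\bv v$ is optimal, both inequalities are equalities. Since $\bv q_{\eta_1}$ is neither uniform nor a point mass, this forces $\alpha=\alpha_*$ and makes $\bv v$ a rearrangement, hence a cyclic shift, of $\bv h_{\alpha_*}$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:zeros}}\label{sec:zeros}

\begin{lemma}\label{lem:zeros}
Let $\gamma=C_1/L$.
\begin{itemize}
\item[(a)] If $I(P)=C_1$ and $\nu(P)\ge\gamma N$, then $B_P\le\gamma A$ on $[0,1]$.
\item[(b)] Let $\mathcal K\subset\mathcal S_n$ be nonempty and compact, with $I(P)=C_1$ and $\nu(P)<\gamma N$ for all $P\in\mathcal K$. Then there is $\alpha\in(\alpha_*,1)$ with $\min_{P\in\mathcal K}B_P(\alpha)>\gamma A(\alpha)$.
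\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $F=B_P-\gamma A$, so that $F(0)=F'(0)=F(1)=0$. We keep the notation of \eqref{eq:second}.

(a) Separating the zero entries gives
\[
VF''=\frac1{n^2}\sum_{f_{xy}>0}(f_{xy}-1)^2\,\frac{1+(n-1)\alpha}{1+(f_{xy}-1)\alpha}+\frac{\nu(P)-\gamma N}{n^2}\cdot\frac VU-\gamma\frac{(n-1)^2}n .
\]
Every term is nondecreasing in $\alpha$, because $f_{xy}\le n$ and $\nu(P)\ge\gamma N$. So $F$ is concave on some $[0,a]$ and convex on $[a,1]$. On the first interval $F\le0$, since $F(0)=F'(0)=0$. On the second, $F\le\max\{F(a),F(1)\}=0$.

(b) Let $\nu_0$ be the largest integer strictly below $\gamma N$. The $(\nu_0+1)$-st smallest entry of $f$ is continuous and positive on $\mathcal K$, so it is bounded below by some $\kappa\in(0,1]$. Now
\[
B_P'(\alpha)=\frac1{n^2}\sum_{x,y}(f_{xy}-1)\log\big(1+\alpha(f_{xy}-1)\big).
\]
A summand is at most $(n-1)L$ if $f_{xy}\ge1$, and at most $-\log\max\{f_{xy},U\}$ otherwise. Also $A'(\alpha)=\frac N{n^2}\log\frac VU\ge\frac N{n^2}\log\frac1U$. Therefore
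\[
F'(\alpha)\le\frac{\nu_0-\gamma N}{n^2}\log\frac1{1-\alpha}+(n-1)L+\log\frac1\kappa .
\]
This bound does not depend on $P\in\mathcal K$ and tends to $-\infty$ as $\alpha\uparrow1$. Since $F(1)=0$, a single $\alpha$ close to $1$ gives $F(\alpha)>0$ for all $P\in\mathcal K$. Compactness completes the proof.
\end{IEEEproof}

The erasure channel gives $R_n\ge C_1C_2/L$. Suppose that $P$ satisfies \eqref{eq:criterion}. By Birkhoff's theorem, its support contains the support of a permutation matrix, and that matrix has mutual information $L$. On the segment joining the two there is a source $P'$ with $I(P')=C_1$ and $\nu(P')\ge\nu(P)\ge\gamma N$. Lemma~\ref{lem:zeros}(a) and \eqref{eq:upper} give $R_n\le C_1C_2/L$.

If no source satisfies \eqref{eq:criterion}, Lemma~\ref{lem:zeros}(b) applies to $\mathcal K=\{P\colon I(P)=C_1\}$. By Remark~\ref{rem:equality}, the resulting erased Hamming channel guarantees strictly more than $C_1C_2/L$.\hfill\IEEEQED

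\subsection{Proof of Theorem~\ref{thm:main}: The Middle Range}\label{sec:middle}

Let $n\ge8$, so that $\eps\le1/7$ and $L\ge\log8>2.07$. We construct a finite list of sources that starts with $P_1^-$ and ends with a source having $N-2$ zeros. Each member $P'$ after the first, and its predecessor $P$, will satisfy
\begin{equation}\label{eq:link}
N\,I(P')\le L\,\nu(P).
\end{equation}
Given $C_1\in[c_n,d_n]$, the first member with $C_1\le L\nu(P)/N$ then satisfies \eqref{eq:criterion}, and Theorem~\ref{thm:zeros} gives the product formula. The list has three parts.

\emph{1) Zeros on the diagonal.} For $j=1,\dots,n$, define $P$ by
\[
f_{xy}=nP_{xy}=1-\kappa\sum_{i\le j}g_i(x)g_i(y),\qquad\kappa=\frac1{1+(j-1)\eps^2}.
\]
The rows and columns of $P$ sum to one, and $f_{ii}=0$ for $i\le j$. At every other position the sum over $i$ is at most $j\eps^2$, so $f_{xy}\ge m\triangleq\kappa(1-\eps^2)$. Thus $P\in\mathcal S_n$ and $\nu(P)=j$. For $j=1$ this is $P_1^-$.

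The array $1-f_{xy}$ has zero row and column sums, and $g_i(x)=(1+\eps)1\{x=i\}-\eps$. Hence
\[
\sum_{x,y}(1-f_{xy})^2=\kappa\sum_{i\le j}\sum_{x,y}g_i(x)g_i(y)(1-f_{xy})=\kappa j(1+\eps)^2 .
\]
The zeros contribute $j$ to this sum and $j$ to $\sum\Phi(f_{xy})$. For $\xi\ge m$, Taylor's theorem gives $\Phi(\xi)\le(\xi-1)^2/(2m)$. Therefore
\[
n^2I(P)\le j\Big(1+\frac{(1+\eps)^2-1/\kappa}{2(1-\eps^2)}\Big)\le j\Big(1+\eps+\eps^2\frac{1+2\eps}{2(1-\eps^2)}\Big)\le j(1+\eps)(1+\eps^2).
\]
Since $n^2=(1+\eps)N$, we get $NI(P)\le\frac{50}{49}j$. For $j\ge2$ this is at most $\frac{100}{49}(j-1)<L(j-1)$, which is \eqref{eq:link}.

\emph{2) Flat circulants.} For $r=2,\dots,n-2$, take a circulant source whose noise is uniform on $n-r$ letters. It has $rn$ zeros and mutual information $\log\frac n{n-r}$. Its predecessor has $(r-1)n$ zeros, so \eqref{eq:link} reads
\[
(n-1)\log\frac n{n-r}\le(r-1)L .
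\]
The left side is convex in $r$, so we only check the endpoints. At $r=2$ the left side is
\[
\frac1\eps\log\frac{1+\eps}{1-\eps}\le\frac2{1-\eps^2}\le\frac{49}{24}<L .
\]
At $r=n-2$ the inequality becomes
\begin{equation}\label{eq:pow}
2L\le(n-1)\log2,
\end{equation}
that is, $n^2\le2^{n-1}$. This holds for $n\ge8$.

\emph{3) Cycles.} For $j=n-1,n-2,\dots,2$, take the average of $\Id$ and the permutation matrix of a $j$-cycle. It has $N-j$ zeros and mutual information $L-\frac jn\log2$. Its predecessor has $N-j-1$ zeros. So \eqref{eq:link} reads $(j+1)L\le j(n-1)\log2$, which follows from \eqref{eq:pow}. The last member has $N-2$ zeros, as required.

We next check that \eqref{eq:criterion} fails outside $[c_n,d_n]$. A source satisfying it has a zero, say $P_{11}=0$ after relabeling. Averaging over all permutations of rows $2,\dots,n$ and of columns $2,\dots,n$ turns it into $P_1^-$. By convexity, $C_1\ge I(P)\ge c_n$. Also, $P$ is not a permutation matrix, because $I(P)<L$. By Birkhoff's theorem its support contains two distinct permutations, and hence at least $n+2$ positions. So $\nu(P)\le N-2$ and $C_1\le d_n$. Theorem~\ref{thm:zeros} now gives the strict inequality in the outer ranges.

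\subsection{Proof of Theorem~\ref{thm:main}: Low SNR}\label{sec:low}

By the equality case of \eqref{eq:upper} and Remark~\ref{rem:equality}, the first formula in \eqref{eq:main} follows from the next statement.

\begin{proposition}\label{prop:low}
Let $n\ge8$ and $0<t\le1$. If $P\in\mathcal S_n$ has $I(P)=\varphi(t)$, then $B_P(\alpha)\ge\varphi(\alpha t)$ for all $\alpha\in[0,1]$.
\end{proposition}

Fix $\alpha\in(0,1)$; the endpoints are trivial. Put $\psi(\xi)=\Phi(\bar\alpha+\alpha\xi)$. Then $\psi''(\xi)=\rho(\xi)/\xi$, where $\rho(\xi)=\alpha^2\xi/(\bar\alpha+\alpha\xi)$ is increasing and concave. We first compare the slope along the rank-one family with the effect of any other perturbation.

\begin{lemma}\label{lem:bregman}
Let $n\ge8$ and $0<\tau<1$. Put
\[
\lambda=\frac{\alpha\varphi'(\alpha\tau)}{\varphi'(\tau)},\qquad\chi=\psi-\lambda\Phi,\qquad\Delta(a,b)=\chi(a)-\chi(b)-\chi'(b)(a-b).
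\]
Then $\Delta(a,b)\ge0$ for all $a\ge1-\tau$ and $b\ge1-\eps^2\tau$.
\end{lemma}

\begin{IEEEproof}
Let $\xi_0=1-\tau$, $\xi_1=1-\eps^2\tau$ and $\xi_2=1+\eps\tau$. Define two probability measures. The measure $\mu_1$ has density proportional to $(\xi-\xi_0)/\xi$ on $[\xi_0,\xi_1]$. The measure $\mu_2$ has density proportional to $1/\xi$ on $[\xi_0,\xi_1]$ and $2/\xi$ on $(\xi_1,\xi_2]$. Differentiating $\varphi$ gives
\[
\lambda=\frac{2\psi'(\xi_2)-\psi'(\xi_0)-\psi'(\xi_1)}{2\log\xi_2-\log\xi_0-\log\xi_1}=\int\rho\,d\mu_2 .
\]

We claim that the means $m_1,m_2$ of these measures satisfy $m_1\ge m_2$. Substituting $\xi=1-\tau r$ in the integrals for $\mu_1$, and expanding the logarithms for $\mu_2$, we obtain
\begin{align*}
\frac1{m_1}&=\frac2{(1-\eps^2)^2}\int_{\eps^2}^1\frac{1-r}{1-\tau r}\,dr=\sum_{j\ge0}a_j\tau^j,& a_j&=\frac2{(1-\eps^2)^2}\int_{\eps^2}^1(1-r)r^j\,dr,\\
\frac1{m_2}&=\frac{2\log\xi_2-\log\xi_0-\log\xi_1}{\tau(1+\eps)^2}=\sum_{j\ge0}b_j\tau^j,& b_j&=\frac{\big(1-(-\eps)^{j+1}\big)^2}{(j+1)(1+\eps)^2}.
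\end{align*}
Here $a_0=b_0=1$. Since $\eps\le1/7$,
\[
a_1=\frac{1+2\eps^2}3\le\frac{17}{49}<\frac{18}{49}\le\frac{(1-\eps)^2}2=b_1 .
\]
For $j\ge2$, extending the integral to $[0,1]$ gives $a_j\le2/[(1-\eps^2)^2(j+1)(j+2)]$. Hence
\[
\frac{b_j}{a_j}\ge\frac{j+2}2(1-\eps)^2(1-\eps^3)^2\ge2\Big(\frac67\Big)^4>1 .
\]
This proves the claim.

The density of $\mu_1-\mu_2$ is negative near $\xi_0$ and on $(\xi_1,\xi_2]$. On $[\xi_0,\xi_1]$ it is an increasing affine function divided by $\xi$. As its integral is zero, it is positive exactly between some $\xi_*\in(\xi_0,\xi_1)$ and $\xi_1$. Let $l$ be the affine function that agrees with $\rho$ at $\xi_*$ and $\xi_1$. Its slope is positive, and by concavity $\rho-l$ has the same sign pattern as that density. Therefore
\[
\int\rho\,d\mu_1-\lambda=\int\rho\,d(\mu_1-\mu_2)\ge\int l\,d(\mu_1-\mu_2)\ge0 .
\]
Since $\chi''(\xi)=(\rho(\xi)-\lambda)/\xi$, this says that
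\[
\Delta(\xi_0,\xi_1)=\int_{\xi_0}^{\xi_1}(\xi-\xi_0)\chi''(\xi)\,d\xi\ge0 .
\]
It also shows that $\rho(\xi_1)\ge\lambda$, so $\chi$ is convex on $[\xi_1,\infty)$. This settles the case $a\ge\xi_1$.

On $[\xi_0,\xi_1]$, the function $a\mapsto\Delta(a,\xi_1)$ is first concave and then convex. It is nonnegative on the convex part, since it vanishes together with its derivative at $\xi_1$. It is then nonnegative at both ends of the concave part, and hence throughout. Finally, for $a\le\xi_1\le b$ we have $\partial_b\Delta(a,b)=(b-a)\chi''(b)\ge0$, so $\Delta(a,b)\ge\Delta(a,\xi_1)\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:low}]
Relabel so that a smallest entry of $f=nP$ is $f_{11}=1-s$, where $0<s\le1$. Split the rows, and also the columns, into $\{1\}$ and $\{2,\dots,n\}$. Replace $f$ by its average on each of the four resulting blocks. The marginal constraints show that the result is $\tilde f=nP_s^-$.

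By convexity, $\varphi(s)\le I(P)=\varphi(t)$ and $\varphi(\alpha s)\le B_P(\alpha)$. So $s\le t$, and we are done if $s=t$. Otherwise, Cauchy's mean value theorem gives $\tau\in(s,t)$ with
\begin{equation}\label{eq:mvt}
\varphi(\alpha t)-\varphi(\alpha s)=\lambda\big(\varphi(t)-\varphi(s)\big),
\end{equation}
where $\lambda$ is as in Lemma~\ref{lem:bregman}. The terms $\chi'(\tilde f_{xy})(f_{xy}-\tilde f_{xy})$ sum to zero on each block, so
\begin{equation}\label{eq:sumDelta}
B_P(\alpha)-\varphi(\alpha s)-\lambda\big(\varphi(t)-\varphi(s)\big)=\frac1{n^2}\sum_{x,y}\Delta(f_{xy},\tilde f_{xy}).
\end{equation}
The $(1,1)$ term is zero. In every other term, $f_{xy}\ge1-s>1-\tau$ and $\tilde f_{xy}\ge1-\eps^2s>1-\eps^2\tau$. By Lemma~\ref{lem:bregman} the right side of \eqref{eq:sumDelta} is nonnegative. With \eqref{eq:mvt}, this gives $B_P(\alpha)\ge\varphi(\alpha t)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}: High SNR}\label{sec:high}

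Since $n\le2^{n-1}$, we have $d_n\ge L-\frac2n\log2$. By the equality case of \eqref{eq:upper}, the following statement completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:high}
Let $n\ge2$ and $0<\delta\le1/2$. If $P\in\mathcal S_n$ has $I(P)\ge I(P_\delta^+)$, then $B_P(\alpha)\ge B_{P_\delta^+}(\alpha)$ for all $\alpha\in[0,1]$.
\end{proposition}

\begin{IEEEproof}
Let $\eta=h_b(\delta)$, and let $H_x$ be the entropy of row $x$ of $P$. The hypothesis says that $\sum_xH_x\le2\eta$. By Birkhoff's theorem there is a random permutation $\sigma$ with $\Pr(\sigma(x)=y)=P_{xy}$. The value $\sigma(x)$ is determined by the other values of $\sigma$, so $H_x\le\sum_{x'\ne x}H_{x'}$. Consequently $H_x\le\eta\le\log2$ for every $x$.

For $0\le e\le\log2$, the PMF $\bv q_e$ has at most two positive entries, $h_b^{-1}(e)$ and its complement. Put $m=\alpha+2\bar\alpha/n$ and $\beta=\bar\alpha/(nm)\le1/2$. Grouping the first two letters gives
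\[
G(e)\triangleq H(\alpha\bv q_e+\bar\alpha\bv u)-H(\bv h_\alpha)=m\big[h_b(\beta*h_b^{-1}(e))-h_b(\beta)\big].
\]
By Mrs.\ Gerber's lemma, $G$ is convex and nonnegative, with $G(0)=0$. Applying \eqref{eq:Mh} and the left inequality of Lemma~\ref{lem:three} to each row, we get
\[
A(\alpha)-B_P(\alpha)\le\frac1n\sum_xG(H_x)\le\frac1n\sum_x\frac{H_x}\eta\,G(\eta)\le\frac2nG(\eta)=A(\alpha)-B_{P_\delta^+}(\alpha).
\]
\end{IEEEproof}

\section{Concluding Remarks}

For uniform marginals on $n\ge8$ letters, the COMIB problem with a PF constraint has the explicit solution \eqref{eq:main}. Outside two short ranges of $C_1$, the erasure representation is optimal, and the designer needs no knowledge of $C_1$ to use it. The modulo additive problem is solved for all $n\ge2$.

For $3\le n\le7$, Theorem~\ref{thm:zeros} decides when the product formula holds, and the high-SNR formula remains valid. We have not determined the value in the remaining ranges. Nonuniform marginals are also left open. There, permuting the columns of a source no longer preserves the uncertainty class, so Proposition~\ref{prop:reduction} would need a substitute.

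\appendix[Proof of Proposition~\ref{prop:sharp}]

Let $3\le n\le7$, and let $c'$ be the minimum of $I(P)$ over the compact set $\{P\colon\nu(P)\ge2\}$. Block averaging around one zero turns such a source into $P_1^-$, which has only one zero. Strict convexity gives $c'>c_n$. Also $c'\le I(P_{1/2}^+)\le d_n$.

We show that $Nc'>L$. If two zeros lie in the same row or column, then
\[
NI(P)\ge(n-1)\log\frac n{n-2}=\frac1\eps\log\frac{1+\eps}{1-\eps}\ge2>\log7 .
\]
Otherwise we may assume that $P_{11}=P_{22}=0$. Define weights $\omega_{11}=\omega_{22}=0$ and $\omega_{xy}=(1+\eps)^{1\{x\le2\}+1\{y\le2\}}$ elsewhere. Their sum is $\Omega=(n+2\eps)^2-2(1+\eps)^2$. The divergence of the joint law $P/n$ from $\omega/\Omega$ is nonnegative, which gives
\[
NI(P)\ge N\Big[\frac4n\log(1+\eps)-\log\frac\Omega{n^2}\Big].
\]
For $n=3,4,5,6,7$, the right side exceeds $1.77$, $1.89$, $1.93$, $1.96$, $1.97$, respectively. The corresponding values of $L$ are below $1.10$, $1.39$, $1.61$, $1.80$, $1.95$. Hence $Nc'>L$.

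Now take $C_1$ with $\max\{c_n,L/N\}<C_1<c'$. The right inequality in \eqref{eq:criterion} requires at least two zeros, and the left inequality then fails. Theorem~\ref{thm:zeros} gives $R_n(C_1,C_2)>C_1C_2/L$.\hfill\IEEEQED

\end{document}
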